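# Relative Flatness and Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Petzka et al. bound the generalization gap by relative flatness $\kappa$ plus a representativeness term, at a rate that needs exponentially many samples in the feature dimension $m$. We ask when flatness alone suffices and with which constant, for Gaussian classes in feature space and interpolating models of unrestricted width. Unless the models are polynomials of bounded degree in the features, no such bound holds at any sample size $n$. For degree $k\ge3$, with $p$ coefficients, none holds below $n_*=p/(m+1)$ samples. Above this threshold, as $m\to\infty$, every interpolating model has generalization gap at most
$$(1+o(1))\,\frac{n_*}{2k\,(n-n_*)}\,\kappa ,$$
and we construct models that attain this value. The proof rests on a stable version of the Alexander–Hirschowitz theorem for random points.

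## 1 Introduction

Flat minima are widely expected to generalize, but little is known about how much flatness a given sample size requires. Petzka, Kamp, Adilova, Sminchisescu and Boley [14] split a model into features $z=\phi(x)\in\mathbb R^m$ and a *head* $\psi(z)=g(\mathbf wz)$. They define relative flatness by
$$\kappa=\sum_{s,s'}\langle \mathbf w_s,\mathbf w_{s'}\rangle\operatorname{Tr}(H_{s,s'}),$$
where $H_{s,s'}$ is the block of the Hessian of the empirical risk for rows $s,s'$ of $\mathbf w$. Let $\mathcal E_{gen}$ denote risk minus empirical risk. For locally constant labels and a regular feature density they derive, with probability $1-\Delta$ and up to higher-order terms,
$$\mathcal E_{gen}\lesssim n^{-\frac2{4+m}}\Big(\frac{\kappa}{2m}+C_1+\frac{C_2}{\sqrt\Delta}\Big).\tag{1}$$
When $n$ is polynomial in $m$, the prefactor tends to one. They suggest two improvements: adding assumptions on the hypothesis class, and optimizing the radius $\delta$ that sets the coefficient $\delta^2/2m$ of $\kappa$. We determine how far these lead for models of unrestricted width.

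As in the synthetic experiments of [14], the features form Gaussian clusters. A cluster $c\in\{1,\dots,K\}$ is drawn with probability $\pi_c>0$, and
$$z=\mu_c+\xi,\qquad \xi\sim\mathcal N(0,I_m),\qquad y=y_c\in\mathbb R .$$
The sample $S=\{(z_i,y_{c_i})\}_{i\le n}$ is iid and the loss is the squared loss. A head *interpolates* if its empirical risk is zero. It is then a global minimum, and $\mathcal E_{gen}$ equals its risk. We seek the smallest $\gamma$ such that
$$\mathcal E_{gen}\le\gamma\,\kappa\quad\text{for every interpolating head in the class.}\tag{2}$$
We keep $K$, $\pi_c$ and $y_c$ fixed and let $m\to\infty$. The abbreviation w.h.p. means with probability tending to one.

For linear heads, $\kappa$ is a ridge penalty, and the sharp norm bound of Koehler et al. [9] for Gaussian linear regression amounts to $\gamma\approx1/2n$. We know of no sharp bound in terms of relative flatness for nonlinear heads. Appendix A discusses earlier work in more detail.

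Our analysis has limits. The feature map is independent of the sample, the clusters are Gaussian, and the constant is asymptotic. We do not treat heads that fail to interpolate, or classes restricted by width or norm.

**Contribution.** We prove (i) that among classes of unrestricted width, only polynomials of bounded degree can satisfy (2); (ii) the sharp sample size at which they begin to do so, for every degree $k\ge3$; and (iii) the optimal coefficient $\gamma$, together with models that attain it.

## 2 Flatness as Hermite Interpolation

At an interpolating head, $H_{s,s'}=\frac2n\sum_i\partial_sg(\mathbf wz_i)\,\partial_{s'}g(\mathbf wz_i)\,z_iz_i^T$. Since $\nabla\psi=\mathbf w^T\nabla g$, this gives
$$\kappa(\psi)=\frac2n\sum_{i=1}^n\|z_i\|^2\,\|\nabla\psi(z_i)\|^2.\tag{3}$$
We use (3) as notation for arbitrary $\psi$, so that $\sqrt\kappa$ is a seminorm.

**Definition 1.** A *wide class* is a nonzero linear space of twice differentiable functions $\mathbb R^m\to\mathbb R$ that is closed under $\psi(z)\mapsto\psi(Bz+b)$ for all $B\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$.

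Fully connected networks with a given depth and smooth activation, biases, a linear output and arbitrary widths form a wide class, since two networks are added by placing them side by side. Another example is the space $\mathcal P_k$ of polynomials of degree at most $k$, which is the class of a polynomial kernel machine. Put
$$p=\dim\mathcal P_k=\binom{m+k}{k},\qquad n_*=\frac{p}{m+1}.$$

**Proposition 2.** *Let $\mathcal F$ be a wide class.*

*(i) Either $\mathcal F$ is infinite-dimensional, or $\mathcal F=\mathcal P_k$ for some $k$.*

*(ii) If $\dim\mathcal F>(m+1)n$, then for every interpolating head in $\mathcal F$ there are others with the same gradients on $S$ and arbitrarily large risk.*

So (2) fails for wide tanh networks at every sample size, and for $\mathcal P_k$ when $n<n_*$. Written with $\mathbf w=I$, the heads in (ii) share the same weights and Hessian in that layer. No other measure built from these can distinguish them.

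## 3 Representativeness of Gradients

Proposition 2(ii) only counts equations. By the Alexander–Hirschowitz theorem [2], the count is exact for generic points when $k\ge3$ and $m\ge5$: once $n\ge n_*$, no nonzero polynomial in $\mathcal P_k$ vanishes on $S$ together with its gradient. That theorem says nothing quantitative about gradients that are merely small. We prove a stable version at the same threshold.

**Theorem 3.** *Fix $k\ge3$ and $\epsilon,b>0$. If $n\ge(1+\epsilon)n_*$, then w.h.p. every $\psi\in\mathcal P_k$ satisfies*
$$\frac1n\sum_{i=1}^n\|\nabla\psi(z_i)\|^2\ \ge\ m^{-b}\,\mathbb E\|\nabla\psi(z)\|^2 .$$

Treating each partial derivative as a separate polynomial would need $\dim\mathcal P_{k-1}\approx kn_*$ samples. The proof instead treats the gradient at a sample as one block of $m$ dependent rows. A Marchenko–Pastur equation for these blocks controls all polynomials outside a small subspace. A further $\epsilon n_*/4$ samples then control that subspace.

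The condition $k\ge3$ is necessary. For $k=2$ we have $n_*\approx m/2$, yet for every $n\le m$ the square of an affine function vanishing on $S$ is perfectly flat.

## 4 Flatness and Generalization

**Theorem 4.** *Fix $k\ge3$ and $\epsilon\in(0,1)$. Let $(1+\epsilon)n_*\le n\le m^{1-\epsilon}n_*$, and put*
$$\gamma_*=\frac{n_*}{2k\,(n-n_*)} .$$
*Then w.h.p. the following hold.*

*(i) For arbitrary means $\mu_c$, every interpolating $\psi\in\mathcal P_k$ satisfies $\mathcal E_{gen}\le(1+o(1))\,\gamma_*\kappa(\psi)$.*

*(ii) If $\max_c\|\mu_c\|=o(\sqrt m)$, there are interpolating $\psi\in\mathcal P_k$ with arbitrarily large gap and $\mathcal E_{gen}\ge(1-o(1))\,\gamma_*\kappa(\psi)$.*

Part (i) has no additive term, no Taylor remainder and no norm constraint. By part (ii), no additive constant can compensate for an asymptotically smaller coefficient. Without flatness, the risk of interpolating heads is unbounded for all $n<p$. Flatness thus lowers this threshold by a factor asymptotic to $m+1$, the most that Proposition 2 allows.

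The bound is also attained by models of moderate risk, and it can certify a vanishing gap.

**Corollary 5.** *In Theorem 4, take two clusters with labels $\pm1$ and means $\pm\mu$, where $m^{1/4}\ll\|\mu\|\ll m^{1/2}$. For each fixed $t\in[0,1]$ there is w.h.p. an interpolating $\psi\in\mathcal P_k$ with*
$$\mathcal E_{gen}=t+o(1)\qquad\text{and}\qquad\gamma_*\kappa(\psi)=t+o(1).$$

The proof shows which error determines $\gamma_*$. By Theorem 3, the variance of a head within a cluster is at most about $\kappa/m$, which is the order of the flatness term in (1). The larger error is an offset: a head can be almost constant on fresh data from a cluster, at a level different from its training label.

For $t=1$, our head fits every label and is close to zero on fresh data. Its flatness is about $2k(n/n_*-1)$. The flatness term of (1) therefore tends to zero while the gap tends to one.

## 5 Discussion and Conclusion

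For polynomial heads on Gaussian clusters, relative flatness controls generalization with polynomially many samples, far fewer than the number of coefficients. In the notation of [14], the optimal radius satisfies
$$\delta^2\sim2m\gamma_*\sim \frac{p}{k(n-n_*)} .$$
This tends to infinity throughout the range of Theorem 4, so no small radius gives the right coefficient. It is the bounded degree that carries information from the sample to the rest of the distribution, and no other wide class admits such a bound. The optimal coefficient remains open for non-Gaussian features and for features learned on the same sample.

---

**Organization of the Appendix.** Appendix A compares the results with earlier work. Appendix B contains all proofs.

## A Related Work

Ma and Ying [11] and Miyagawa [13] derive generalization bounds by passing from flatness to input smoothness, as (3) does. Flat interpolators have been analyzed for matrix recovery [6], two-layer networks [19] and multi-index models [18]. Liang et al. [10] prove upper and lower rates for stable ReLU networks. These works use other flatness measures. Exact worst-case risks over interpolators of bounded *norm* are known for linear models [9] and random features [20]. Theorem 4 replaces the fixed norm by an empirical seminorm that degenerates at $n_*$.

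The closest antecedent of Theorem 3 besides [2] is due to Ghorbani et al. [7]. They show that tangent features at random neurons approximate one more polynomial degree than random features do. This is a dual form of the gain of a factor $m$, with polynomial slack in the threshold. Theorem 3 locates the threshold up to a factor $1+\epsilon$. Adcock and Sui [1] study sampling with gradients and obtain a stronger error norm at the same order of sample size. Marchenko–Pastur laws for polynomial features, with one row per sample, appear in [5, 12].

Several ideas in the proofs are borrowed. Proposition 2(i) is a simple case of the classical theory of translation- and dilation-invariant spaces [15]. The leave-one-out resolvent argument is standard [3], and the iteration of the matrix Khintchine inequality goes back to [8]. Interpolation by spikes of small population norm is familiar from benign overfitting [4].

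## B Proofs

### B.1 Notation and tools

Constants $C$ depend only on the fixed parameters, and $m$ is large. Put $\alpha=n/n_*$, and note that $n_*=(1+O(1/m))\,m^{k-1}/k!$. Unmarked norms of operators are operator norms, and those of tensors are Euclidean.

We use the Efron–Stein inequality and the following known facts.

- **(T1)** For $\theta$ uniform on the unit sphere, $\operatorname{Var}F(\theta)\le\mathbb E\|\nabla F\|^2/(m-1)$.
- **(T2)** Gaussian polynomials of bounded degree, also vector-valued ones, satisfy $\|P\|_{L^8}\le C\|P\|_{L^2}$. Centered iid vectors in a Hilbert space satisfy $\|\sum_{i\le n}X_i\|_{L^8}\le C\sqrt n\|X_1\|_{L^8}$.
- **(T3)** Let $Z_i\succeq0$ be independent matrices of size $m^{O(1)}$ with $\|Z_i\|\le R$ and $\|\sum\mathbb EZ_i\|\le\beta$. Then $\mathbb E\|\sum(Z_i-\mathbb EZ_i)\|\le C(\sqrt{\beta R\log m}+R\log m)$ [17].
- **(T4)** A matrix polynomial $X(\xi)$ of size $m^{O(1)}$ satisfies
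$$\mathbb E\|X-\mathbb EX\|^2\le C\log m\ \mathbb E\Big[\big\|\textstyle\sum_j\partial_jX\,\partial_jX^T\big\|+\big\|\sum_j\partial_jX^T\partial_jX\big\|\Big].$$
This is Pisier's inequality $\mathbb E\|X-\mathbb EX\|^2\le\frac{\pi^2}4\mathbb E\|\sum_j\xi_j'\partial_jX(\xi)\|^2$ [16], with $\xi'$ an independent copy of $\xi$, followed by the matrix Khintchine inequality [17].
- **(T5)** Let $Q_k$ be the Gegenbauer polynomial of the sphere in $\mathbb R^m$, with $Q_k(1)=1$. For $n\le m^{k-\epsilon}$ independent uniform unit vectors, $\mathbb E\|(Q_k(\langle\theta_i,\theta_j\rangle))_{ij}-I\|\to0$ [7].

**The space of centered heads.** Write a data point as $x=(c,\xi)$, and put $\theta=\xi/\|\xi\|$ and $\rho=1+\|\xi\|/\sqrt m$. Each moment of $\rho$ is bounded.

The Hermite tensor $\mathrm{He}_j(\xi)$ equals $\xi^{\otimes j}$ plus boundedly many signed permutations of $I^{\otimes r}\otimes\xi^{\otimes(j-2r)}$ with $r\ge1$. Hence
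$$\|\mathrm{He}_j\|\le C\rho^jm^{j/2},\qquad\|\mathrm{He}_j-\xi^{\otimes j}\|\le C\rho^jm^{(j-1)/2}.\tag{4}$$
By Cauchy–Schwarz, every polynomial $P$ of degree at most $j$ then satisfies
$$P(\xi)^2\le C\rho^{2j}m^j\,\mathbb EP^2.\tag{5}$$
Let $\mathcal V$ be the Hilbert space of functions
$$u(c,\xi)=\langle B,\mathrm{He}_k(\xi)\rangle+\sum_{j=1}^{k-1}\langle B_{c,j},\mathrm{He}_j(\xi)\rangle$$
with symmetric coefficient tensors and norm
$$\|u\|^2=\mathbb E\|\nabla u\|^2=k\,k!\,\|B\|^2+\sum_{c,j}\pi_c\,j\,j!\,\|B_{c,j}\|^2\ \ge\ \mathbb Eu^2 .$$
Translation does not change the leading part of a polynomial. So every $\psi\in\mathcal P_k$ can be written as
$$\psi(\mu_c+\xi)=\bar\psi_c+u(c,\xi),\qquad \bar\psi_c\in\mathbb R,\quad u\in\mathcal V.\tag{6}$$
Let $\mathcal V_0\subset\mathcal V$ consist of the harmonic homogeneous polynomials of degree $k$ in $\xi$. Both spaces are invariant under orthogonal maps of $\xi$ and have dimension $(1+O(1/m))\,mn_*$.

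**Evaluation maps.** Define the gradient, tangential gradient and value maps by
$$D_xu=\frac{\nabla u(x)}{\sqrt{n_*}},\qquad T_x=(I-\theta\theta^T)D_x,\qquad\langle q_x,u\rangle=\sqrt{\frac{k}{mn_*}}\;u(x).$$
We drop the subscript for a fresh point and write $D_i,T_i,q_i$ for the sample. The definitions and (5) give
$$\mathbb ED^TD=\frac{I}{n_*},\qquad\mathbb Eqq^T\preceq\frac{k}{mn_*}I,\qquad\|D\|+\|q\|\le C\rho^k.\tag{7}$$
Let $Ju=\sqrt{k\,k!}\,B$, a contraction from $\mathcal V$ to $(\mathbb R^m)^{\otimes k}$. By (4) and the concentration of $\|\xi\|$,
$$q\approx J^T\theta^{\otimes k},\qquad D^T\approx\big[\,v\mapsto\sqrt k\,J^T(v\otimes\theta^{\otimes(k-1)})\,\big].\tag{8}$$
Here $\approx$ means that the norm of the difference is $O(m^{-1/2})$ in every fixed $L^r$.

Finally, put $\Omega=\sum_iD_i^TD_i$. For $n\le m^k$, w.h.p. all samples have $\rho\le3$. Applying (T3) to the terms truncated to $\rho\le3$, and then Markov's inequality, gives
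$$\|\Omega\|\le\max(\alpha,1)\log^2m\quad\text{w.h.p.}\tag{9}$$

### B.2 Proof of Proposition 2

(i) A finite-dimensional function space is closed under pointwise limits. Taking difference quotients shows that each $\partial_j$ acts on $\mathcal F$. The dilation $\psi(z)\mapsto\psi(2z)$ conjugates $\partial_j$ to $2\partial_j$, so $\partial_j$ is nilpotent. Hence $\mathcal F$ consists of polynomials.

Let $k$ be their largest degree. Choose $\psi\in\mathcal F$ and $v$ such that $t\mapsto\psi(tv)$ has degree $k$. The functions $\psi((\langle w,z\rangle+b)v)$ lie in $\mathcal F$. Their span contains all $\langle w,z\rangle^j$ with $j\le k$, and hence $\mathcal P_k$.

(ii) Some nonzero $u\in\mathcal F$ solves the $(m+1)n$ linear equations $u(z_i)=0$, $\nabla u(z_i)=0$. It is continuous, so it is nonzero with positive probability. By Fatou's lemma, the risk of $\psi+tu$ tends to infinity with $t$. ∎

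### B.3 The resolvent of the gradient matrix

For a symmetric operator $G$ on $\mathcal V$, let $\mathcal M(G)=\mathbb E_x[TGT^T]\in\mathbb R^{m\times m}$.

**Lemma 6.** *If $G$ is deterministic with $\|G\|\le1$, and $s\in\mathbb R$, then*
$$\tfrac1m\mathbb E\|TGT^T-sI\|_F^2+\mathbb E(\langle q,Gq\rangle-s)^2+\mathbb E\|TGq\|^2\le C\eta^2,$$
*where $\eta^2=(1+\|\mathcal M(G)-sI\|_F^2)/m$.*

*Proof.* Put $\tilde G=JGJ^T$. It has norm at most one, and its bilinear form is unchanged by permuting the tensor factors of either argument. Define
$$M(\theta)_{ab}=k\langle e_a\otimes\theta^{\otimes(k-1)},\tilde G(e_b\otimes\theta^{\otimes(k-1)})\rangle,\qquad F(\theta)=M(\theta)\theta/k .$$
With $\Pi=I-\theta\theta^T$, (8) gives
$$TGT^T\approx\Pi M\Pi,\qquad\langle q,Gq\rangle\approx\langle\theta,F\rangle,\qquad TGq\approx\sqrt k\,\Pi F.\tag{10}$$
The matrix $M-\Pi M\Pi$ has rank at most two and bounded norm. Therefore $\mathbb E\|TGT^T-M\|_F^2\le C$.

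Next, $\partial_jM_{ab}=k(k-1)(R_{aj,b}+R_{bj,a})$, where
$$R_{aj,b}=\langle e_a\otimes e_j\otimes\theta^{\otimes(k-2)},\tilde G(e_b\otimes\theta^{\otimes(k-1)})\rangle .$$
This $m^2\times m$ matrix has norm at most one, so $\|R\|_F^2\le m$. By (T1), $\mathbb E\|M-\mathbb EM\|_F^2\le C$. Since also $\|\mathbb EM-\mathcal M(G)\|_F\le C$, we get $\mathbb E\|M-sI\|_F^2\le Cm\eta^2$. This bounds the first term.

For the other two terms, compute
$$\partial_bF_a=M_{ab}+(k-1)\langle e_a\otimes e_b\otimes\theta^{\otimes(k-2)},\tilde G\theta^{\otimes k}\rangle .$$
The last summand is a matrix of Frobenius norm at most $k-1$. The map $F(\theta)-s\theta$ is odd, so it has mean zero, and (T1) gives $\mathbb E\|F-s\theta\|^2\le C\eta^2$. Insert this into (10) and use $\Pi\theta=0$. ∎

For $d\in\mathbb R^K$, write $d_i=d_{c_i}$, $\|d\|_\pi^2=\sum_c\pi_cd_c^2$ and $v_d=\sum_id_iq_i$.

**Lemma 7.** *Let $1+\epsilon\le\alpha\le m^{1-\epsilon}$. Fix $0<a\le\epsilon/12$, and put $\lambda=\alpha m^{-a}$ and $s_*=1/(\alpha-1)$. Let $\mathcal W$ be $\mathcal V$ or $\mathcal V_0$, and let $A$ be the compression of $\sum_iT_i^TT_i$ to $\mathcal W$. Let $G=(A+\lambda)^{-1}$ on $\mathcal W$, extended by zero on $\mathcal W^\perp$. Then*
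$$\lambda\,\mathbb E\operatorname{Tr}G\le Cm^{1-a}n_*,\tag{11}$$
*and w.h.p., simultaneously for all $d\in\mathbb R^K$,*
$$\frac1n\sum_i\big(s_*^{-1}\langle q_i,Gv_d\rangle-d_i\big)^2\le m^{-a}\|d\|_\pi^2,\qquad\langle v_d,Gv_d\rangle=(1+o(1))\,ns_*\|d\|_\pi^2.\tag{12}$$

*Proof.* Let $G_1$ be the same resolvent without the first sample, and put $M_1=T_1G_1T_1^T$. The Woodbury identity gives
$$G=G_1-G_1T_1^T(I+M_1)^{-1}T_1G_1.\tag{13}$$

*Step 1: one block is nearly scalar.* By orthogonal invariance, $\mathbb E\mathcal M(G_1)=sI$ for some $s\ge0$. Replacing one sample changes $G_1$ by a symmetric operator of rank at most $2m$ and norm at most $1/\lambda$.

The map $\mathcal M$ preserves positivity, and (7) gives $\operatorname{Tr}\mathcal M(E)\le\operatorname{Tr}E/n_*$ for $E\succeq0$. So the replacement changes $\mathcal M(G_1)$ by at most $2m/(\lambda n_*)$ in trace norm, and hence in Frobenius norm. By Efron–Stein,
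$$\mathbb E\|\mathcal M(G_1)-sI\|_F^2\le\frac{2\alpha m^2}{\lambda^2n_*}\le\frac{C\alpha}{\lambda^2}.$$
The last inequality uses $k\ge3$. Apply Lemma 6 to $\lambda G_1$ and $\lambda s$, conditionally on the other samples. Since $\alpha/m\le m^{-\epsilon}$,
$$\tfrac1m\mathbb E\|M_1-sI\|_F^2+\mathbb E(\langle q_1,G_1q_1\rangle-s)^2+\mathbb E\|T_1G_1q_1\|^2\le C\lambda^{-2}m^{-\epsilon}.\tag{14}$$

*Step 2: the value of $s$.* Take the trace of $(A+\lambda)G$ and use (13):
$$\dim\mathcal W-\lambda\,\mathbb E\operatorname{Tr}G=n\,\mathbb E\operatorname{Tr}\big[M_1(I+M_1)^{-1}\big].$$
Put $\tau=\mathbb E\operatorname{Tr}G/(mn_*)$. The function $t/(1+t)$ is 1-Lipschitz on $[0,\infty)$, so (14) yields
$$1-\lambda\tau=\frac{\alpha s}{1+s}+O(m^{a-\epsilon/2}).\tag{15}$$
Since $\tau\ge0$ and $\alpha\ge1+\epsilon$, this forces $s\le C/\alpha$. Moreover $G\preceq G_1$, and by (7),
$$\operatorname{Tr}G_1/n_*=\operatorname{Tr}\mathcal M(G_1)+\mathbb E_x[\theta^TDG_1D^T\theta]\le\operatorname{Tr}\mathcal M(G_1)+C/\lambda .$$
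Hence $\lambda\tau\le\lambda s+C/m\le Cm^{-a}$, which is (11). Now (15) gives $s=(1+O(m^{-a}))\,s_*$.

*Step 3: values at the sample.* Let $d$ be the indicator of one cluster, and put $v'=v_d-d_1q_1$. By (13),
$$\big|\langle q_1,Gv_d\rangle-d_1\langle q_1,G_1q_1\rangle\big|\le|\langle q_1,G_1v'\rangle|+XY,$$
where $X=\|T_1G_1q_1\|$ and $Y=\|T_1G_1v_d\|$.

Functions in $\mathcal V$ have mean zero on each cluster, so the vectors $d_iq_i$ are centered. By (T2), $\|v'\|_{L^8}\le C\sqrt n$. The vector $G_1v'$ is independent of the first sample, so (7) and (T2) give
$$\|\langle q_1,G_1v'\rangle\|_{L^2}\le C\lambda^{-1}\sqrt{\alpha/m},\qquad\|Y\|_{L^8}\le C\lambda^{-1}\sqrt\alpha .$$
Also $\|X\|_{L^4}\le C/\lambda$. By Hölder's inequality and (14),
$$\|XY\|_{L^2}\le\|X\|_{L^2}^{1/2}\|X\|_{L^4}^{1/2}\|Y\|_{L^8}\le C\lambda^{-2}\sqrt\alpha\,m^{-\epsilon/4}.$$
Because $a\le\epsilon/12$, both error terms are at most $Cm^{-a}/\alpha$ in $L^2$. Together with (14) and Step 2, this shows
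$$\|s_*^{-1}\langle q_1,Gv_d\rangle-d_1\|_{L^2}\le Cm^{-a}.$$
Exchangeability and Markov's inequality, applied to the $K$ indicators, give the first claim in (12) for all $d$ by linearity. The second follows from $\langle v_d,Gv_d\rangle=\sum_id_i\langle q_i,Gv_d\rangle$, Cauchy–Schwarz and the convergence of the cluster frequencies. ∎

### B.4 Proof of Theorem 3

In the next two lemmas, $\mathcal U\subset\mathcal V$ is a deterministic subspace with orthogonal projection $P_{\mathcal U}$, and $\Pi$ is a deterministic orthogonal projection of $\mathbb R^m$. The estimates are uniform in both.

**Lemma 8.** *Suppose $\mathbb E\|\Pi DP_{\mathcal U}\|^2\le m^{-\nu}$ for a fixed $\nu>0$. For $\beta n_*$ samples with $\beta\le1$, w.h.p.*
$$\sum_i\|D_iu\|^2\ge\beta\,\mathbb E\|\Pi\nabla u\|^2-m^{-\nu/5}\|u\|^2\qquad\text{for all }u\in\mathcal U.$$

*Proof.* Let $Z_i=P_{\mathcal U}D_i^T\Pi D_iP_{\mathcal U}$ if this has norm at most $m^{-\nu/2}$, and let $Z_i=0$ otherwise. The second case has probability at most $m^{-\nu/2}$. By Cauchy–Schwarz and (T2),
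$$\sum_i\mathbb E\langle u,Z_iu\rangle\ge\beta\,\mathbb E\|\Pi\nabla u\|^2-Cm^{-\nu/4}\|u\|^2 .$$
By (T3), $\mathbb E\|\sum(Z_i-\mathbb EZ_i)\|\le Cm^{-\nu/4}\log m$. Markov's inequality finishes the proof. ∎

**Lemma 9.** $\ \mathbb E\|\Pi DP_{\mathcal U}\|^2\le C(\log m)^k\big(\|\Pi\,\mathbb E[DP_{\mathcal U}D^T]\,\Pi\|+1/m\big)$.

*Proof.* Condition on the cluster, which costs a constant factor. Put $X_0=\Pi DP_{\mathcal U}$. Form $X_{t+1}$ by placing $\partial_1X_t,\dots,\partial_mX_t$ side by side, and $Y_{t+1}$ by stacking them vertically. Then $X_k=0$, and (T4) gives
$$\mathbb E\|X_t\|^2\le2\|\mathbb EX_t\|^2+C\log m\,\big(\mathbb E\|X_{t+1}\|^2+\mathbb E\|Y_{t+1}\|^2\big).\tag{16}$$
Parseval's identity for Hermite expansions reads
$$\mathbb EX_0X_0^T=\sum_t\frac1{t!}(\mathbb EX_t)(\mathbb EX_t)^T.$$
Thus $\|\mathbb EX_t\|^2\le t!\,\|\mathbb EX_0X_0^T\|$.

The matrix $Y_{t+1}$ consists of $m^t$ blocks placed side by side. Each block sends $u\in\mathcal U$ to the entries of $n_*^{-1/2}\,\Pi\nabla^2\partial_{j_1}\cdots\partial_{j_t}u(\xi)$. These entries have degree at most $k-2-t$, and $\mathbb E\|\nabla^{t+2}u\|_F^2\le C\|u\|^2$. By (5), each block has squared norm at most $C\rho^{2k}m^{-1-t}$. Hence $\mathbb E\|Y_{t+1}\|^2\le C/m$. Iterating (16) proves the claim. ∎

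*Proof of Theorem 3.* Assume $\epsilon<1$. By (6), it suffices to show that w.h.p.
$$\Omega\succeq\alpha m^{-b}I\quad\text{on }\mathcal V.\tag{17}$$
Take a first batch of $\lceil(1+\epsilon/2)n_*\rceil$ samples and a second batch of $\lceil\epsilon n_*/4\rceil$ samples.

*The first batch.* Apply Lemma 7 to it with $\mathcal W=\mathcal V$, with $\epsilon/2$ in place of $\epsilon$, and with $a=\min(b/2,\epsilon/24)$. Let $\mathcal U$ be spanned by the eigenvectors of $A$ with eigenvalue at most $\lambda$. Then $\dim\mathcal U\le2\lambda\operatorname{Tr}G$. By (11), w.h.p. $\dim\mathcal U\le m^{1-a/2}n_*$. Condition on such a batch.

The matrix $\mathbb E[DP_{\mathcal U}D^T]$ has trace $\dim\mathcal U/n_*\le m^{1-a/2}$. Its eigenvectors with eigenvalue above $m^{-a/4}$ therefore span a space $L\subset\mathbb R^m$ with $\dim L\le m^{1-a/4}$. Let $\Pi$ project onto $L^\perp$. Let $\mathcal V_L$ consist of the functions in $\mathcal V$ that depend on $\xi$ only through its component in $L$. Lemma 9, and (5) applied in dimension $\dim L$, give
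$$\mathbb E\|\Pi DP_{\mathcal U}\|^2\le m^{-a/5},\qquad\mathbb E\|DP_{\mathcal V_L}\|^2\le C(\dim L)^{k-1}/n_*\le m^{-a/5}.$$

*The second batch.* Let $|u|^2$ be the sum of $\|D_iu\|^2$ over this batch. By (9), w.h.p. $|u|\le(\log m)\|u\|$ on $\mathcal V$. Lemma 8 applies to both $(\mathcal U,\Pi)$ and $(\mathcal V_L,I)$.

Let $u\in\mathcal U$, and write $u=u_L+u'$ with $u_L\in\mathcal V_L$ and $u'\perp\mathcal V_L$. Expand in products of Hermite polynomials adapted to $L\oplus L^\perp$. The form $\|u\|^2$ weights each product by its total degree, and $\mathbb E\|\Pi\nabla u\|^2$ weights it by its degree in the variables of $L^\perp$. Hence the first application of Lemma 8 gives
$$\|u'\|^2\le k\,\mathbb E\|\Pi\nabla u\|^2\le C\big(|u|^2+m^{-a/25}\|u\|^2\big).$$
The second application gives
$$\|u_L\|\le C|u_L|\le C\big(|u|+(\log m)\|u'\|\big).$$
Combining the two and absorbing the small multiple of $\|u\|$, we obtain $\|u\|\le C(\log m)|u|$ on $\mathcal U$.

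*Both batches.* Write an arbitrary $u\in\mathcal V$ as $u_1+u_2$ with $u_1\in\mathcal U$ and $u_2\perp\mathcal U$. Then
$$\|u_2\|^2\le m^a\langle u,Au\rangle,\qquad\|u_1\|\le C\log m\,\big(|u|+(\log m)\|u_2\|\big).$$
So w.h.p. the two batches contribute at least $m^{-a}(C\log^4m)^{-1}I$ to $\Omega$.

The whole sample contains at least $\max(1,\alpha/4)$ disjoint pairs of batches. By Markov's inequality, w.h.p. at least half of them satisfy this bound. Since $a\le b/2$, (17) follows. ∎

### B.5 Proof of Theorem 4(i)

Use Lemma 7 with $\mathcal W=\mathcal V$ and $a=\epsilon/12$, and use (17) with $b=a/2$. Projecting away from $\mu_{c_i}$ shows that w.h.p. $\|z_i\|^2\ge(1-o(1))m$ for all $i$. None of these events depends on the head.

Let $\psi$ interpolate. Decompose it as in (6) and put $d_c=y_c-\bar\psi_c$. Then
$$u(x_i)=d_i,\qquad\mathcal E_{gen}=\|d\|_\pi^2+\mathbb Eu^2,\qquad\kappa\ge(1-o(1))\frac{2m}{\alpha}\langle u,\Omega u\rangle .$$
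By (17) and $\alpha\le m^{1-\epsilon}$,
$$\mathbb Eu^2\le\|u\|^2\le m^{b-1}\kappa=o(\gamma_*)\,\kappa .$$
It remains to bound the offset $d$. Again by (17), $A+\lambda\preceq(1+m^{-a/2})\Omega$. Interpolation, Cauchy–Schwarz and (12) give
$$\frac{k}{mn_*}\Big(\sum_id_i^2\Big)^2=\langle v_d,u\rangle^2\le\langle v_d,Gv_d\rangle\,\langle u,(A+\lambda)u\rangle\le(1+o(1))\,ns_*\|d\|_\pi^2\cdot\frac{\alpha\kappa}{2m}.$$
Uniformly in $d$, we have $\sum_id_i^2=(1+o(1))\,n\|d\|_\pi^2$. Therefore $\|d\|_\pi^2\le(1+o(1))\,s_*\kappa/2k$, and $s_*/2k=\gamma_*$. ∎

### B.6 Proof of Theorem 4(ii) and Corollary 5

Now $\max_c\|\mu_c\|=o(\sqrt m)$, so w.h.p. $\|z_i\|^2=(1+o(1))m$ for all $i$.

Fix a subspace of dimension $m-K$ orthogonal to all the means. In this subsection, $\xi$ denotes the projection of $z$ onto it. This is a standard Gaussian vector independent of the cluster, and polynomials in $\xi$ are polynomials in $z$. We apply B.1 and B.3 in this subspace, with $\epsilon/2$ in place of $\epsilon$ and $a=\epsilon/24$. This changes $m$, $n_*$, $\alpha$ and $\alpha-1$ by factors $1+O(1/m)$. These affect none of the estimates, so we keep the same symbols.

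**Lemma 10.** *W.h.p., for every $r\in\mathbb R^n$ there is $h_r\in\mathcal P_k$ with $h_r(z_i)=r_i$ for all $i$ and*
$$\mathbb Eh_r^2+\gamma_*\kappa(h_r)\le C\log^2m\cdot\|r\|^2/n .$$

*Proof.* By the addition formula for spherical harmonics, the Gram matrix of the vectors $P_{\mathcal V_0}q_i$ has entries
$$\frac{\dim\mathcal V_0}{mn_*}\cdot\frac{\|\xi_i\|^k\|\xi_j\|^k}{\mathbb E\|\xi\|^{2k}}\;Q_k(\langle\theta_i,\theta_j\rangle).$$
By (T5), it is w.h.p. at least $I/2$. The interpolant of least norm in $\mathcal V_0$ thus satisfies
$$\mathbb Eh_r^2\le\|h_r\|^2\le\frac{2k}{mn_*}\|r\|^2=\frac{2k\alpha}{m}\cdot\frac{\|r\|^2}{n}.$$
Finally, $\kappa(h_r)\le C(m/\alpha)\|\Omega\|\,\|h_r\|^2$. Use (9) and $\gamma_*\le C/\alpha$. ∎

**Lemma 11.** *Fix $d\in\mathbb R^K$ with $\|d\|_\pi=1$. Suppose an affine function $\ell$ satisfies $\ell(\mu_c)=d_c$ for all $c$ and $\|\nabla\ell\|=o(1)$. Then w.h.p. there is $\chi\in\mathcal P_k$ with*
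$$\chi(z_i)=d_i\ \text{ for all }i,\qquad\mathbb E\chi^2=o(1),\qquad\gamma_*\kappa(\chi)\le1+o(1).$$

*Proof.* Apply Lemma 7 with $\mathcal W=\mathcal V_0$, and put
$$h=s_*^{-1}\sqrt{\frac{k}{mn_*}}\;Gv_d\in\mathcal V_0.$$
Then $h(z_i)=s_*^{-1}\langle q_i,Gv_d\rangle$. By (12), $\frac1n\sum_i(h(z_i)-d_i)^2\le m^{-a}$, and
$$\sum_i\|T_ih\|^2+\lambda\|h\|^2=\frac{k\,\langle v_d,Gv_d\rangle}{mn_*s_*^2}=(1+o(1))\,\frac{k\alpha(\alpha-1)}{m}.$$
This has two consequences. First, $\mathbb Eh^2\le\|h\|^2\le C\alpha m^{a-1}=o(1)$. Second, the tangential part of $\nabla h$ contributes to (3) at most
$$(1+o(1))\frac{2m}{\alpha}\sum_i\|T_ih\|^2\le(1+o(1))\,2k(\alpha-1)=\frac{1+o(1)}{\gamma_*}.$$

By Euler's identity, the radial part of $\nabla h$ is $kh\,\xi/\|\xi\|^2$. We cancel it with
$$\tilde h(z)=-\frac{k}{2m}\,\ell(z)\,(\|\xi\|^2-m),$$
which has degree at most $3$ and satisfies $\mathbb E\tilde h^2=O(1/m)$. The radial part of $\nabla h$ plus $\nabla\tilde h$ equals
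$$k\,\xi\Big(\frac{h}{\|\xi\|^2}-\frac{\ell}{m}\Big)-\frac{k}{2m}(\|\xi\|^2-m)\nabla\ell .$$
We claim that its mean square over the sample is w.h.p. $o(1/m)$. For the first summand, $h(z_i)-d_i$ and $\ell(z_i)-d_i$ both have mean square $o(1)$, and $\|\xi_i\|^2=(1+o(1))m$ uniformly. For the second, $\mathbb E(\|\xi\|^2-m)^2=O(m)$ and $\|\nabla\ell\|=o(1)$. Since $\gamma_*\le C$, the triangle inequality gives $\gamma_*\kappa(h+\tilde h)\le1+o(1)$.

The residuals $r_i=d_i-h(z_i)-\tilde h(z_i)$ satisfy $\|r\|^2/n\le Cm^{-a}$ w.h.p. By Lemma 10, $\chi=h+\tilde h+h_r$ has the stated properties. ∎

*Proof of Theorem 4(ii).* Lemma 10 supplies an interpolating head $\psi_0$. Take $\chi$ from Lemma 11 with $d\equiv1$ and $\ell\equiv1$. Then $\psi_0+t(1-\chi)$ interpolates for every $t$. As $t\to\infty$, its risk divided by $t^2$ tends to $\mathbb E(1-\chi)^2=1+o(1)$. Its flatness divided by $t^2$ tends to $\kappa(\chi)\le(1+o(1))/\gamma_*$. ∎

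*Proof of Corollary 5.* Put $\ell(z)=\langle\mu,z\rangle/\|\mu\|^2$. Then $\ell=y+\zeta$ with $\zeta\sim\mathcal N(0,\|\mu\|^{-2})$. The cubic $\frac32\ell-\frac12\ell^3$ has residual $-\frac32y\zeta^2-\frac12\zeta^3$ and gradient $\frac32(1-\ell^2)\nabla\ell$. Both have second moment $O(\|\mu\|^{-4})=o(1/m)$. Correcting the residuals by Lemma 10 gives an interpolating head $\psi_0$ with risk $o(1)$ and $\gamma_*\kappa(\psi_0)=o(1)$.

Take $\chi$ from Lemma 11 with $d_c=y_c$ and this $\ell$, and put
$$\psi=(1-\sqrt t)\,\psi_0+\sqrt t\,\chi .$$
This head interpolates. Its residual is $-\sqrt t\,y$ up to $o(1)$ in $L^2$, so $\mathcal E_{gen}=t+o(1)$. The triangle inequality for $\sqrt\kappa$ gives $\gamma_*\kappa(\psi)\le t+o(1)$, and Theorem 4(i) gives the reverse inequality. ∎
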